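# Griffiths Inequalities for Gauge Glasses with General Bond Randomness on the Nishimori Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitatani proved the two Griffiths inequalities on the Nishimori line for Ising spin glasses with general bond randomness. We extend his theorem to spins in an arbitrary compact group and find where the extension ends. The second inequality holds if and only if one explicit kernel, which involves a single bond, increases in the positive semidefinite order. In that case the first inequality holds as well. The condition is satisfied by every isotropic bond randomness, and by the random-phase XY, Potts, SU(2) and SO(3) models. For the $q$-state clock model with discrete random phases, the first inequality holds for all $q$, but the second holds if and only if $q\le 6$. The second inequality also fails for SU($N$) bonds with $N\ge7$.

**Keywords:** spin glass, gauge glass, Griffiths inequality, Nishimori line, clock model

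## 1. Introduction

In an Ising ferromagnet, strengthening any interaction $J_B$ increases both the pressure and the correlation functions:
$$
\frac{\partial \log Z}{\partial J_B}\ge0,\qquad \frac{\partial\langle S_C\rangle}{\partial J_B}\ge0 .
$$
These are the Griffiths inequalities [1]. Ginibre [2] extended them to the XY model and to the $q$-state clock model for every $q$.

Frustrated systems do not obey them in general, but averaged versions survive on the Nishimori line [3]. Morita, Nishimori and Contucci [4] proved them for Ising spins with Gaussian bonds. Kitatani [5] proved them for every Ising bond distribution obtained by exponentially tilting an even measure, which includes the $\pm J$ distribution. Macris [6] used related inequalities in coding theory.

The Nishimori line also exists for gauge glasses, whose spins lie in other groups [7, 8]. For gauge glasses with Gaussian randomness, the two inequalities were recently proved by Okuyama and Ohzeki [9]. Several standard models are not Gaussian. Among them are the random-phase XY model and the matrix models, for which Garban and Spencer [10] proved long-range order, and the clock model with discrete random phases, studied recently in [11].

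Kitatani's proof rests mainly on gauge symmetry, so one may expect his theorem to hold for all these models. We show that this expectation is only partly correct. Theorem 1 gives a necessary and sufficient condition for the second inequality. Theorem 2 verifies it for a class that contains both Kitatani's theorem and the Gaussian gauge glasses. Theorem 3 settles the clock model completely: in contrast to Ginibre's result, the second inequality holds only up to $q=6$.

Some of our tools are borrowed. A system on the Nishimori line is a problem of Bayesian inference [12], in which a bond is a noisy channel. The monotonicity that we need is the "less noisy" order of channels, in the $\chi^2$ form of Makur and Polyanskiy [13]. Our reduction to one kernel is close to their matrix argument for finite alphabets, and it uses Barankin's method for unbiased estimators [14]. For spherical bonds of fixed modulus, the monotonicity could also be deduced from the known convolution property of von Mises–Fisher laws [15]. No such argument by added noise is available for the clock models with $q=5,6$ (see §5.3). To our knowledge, the characterization for general gauge glasses, the classification of clock models and the SU($N$) counterexample are new.

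## 2. The Model and the Bond Randomness

A spin configuration $S$ is an element of a compact metrizable group $\Gamma$ with normalized Haar measure $dS$. Typically $\Gamma=G^V$ for a finite set of sites $V$. There are finitely many bonds. Each bond $A$ carries a continuous orthogonal representation $U_A$ of $\Gamma$ on a Euclidean space $E_A$, and a unit vector $v_A\in E_A$. We put
$$
S_A=U_A(S)v_A,\qquad Z=\int dS\,\exp\Big(\sum_A\beta_AJ_A\cdot S_A\Big),
$$
with local inverse temperatures $\beta_A\ge0$. This allows any lattice, many-body interactions and random fields.

The couplings $J_A\in E_A$ are independent. The system is on the Nishimori line when their distributions are
$$
z_A^{-1}e^{\beta_AJ_A\cdot v_A}\mu_A(dJ_A), \tag{1}
$$
where $\mu_A$ is a probability measure invariant under $U_A(\Gamma)$ and $z_A$ is the normalization. We assume that $\int e^{\beta|J|}\mu_A(dJ)<\infty$ for some $\beta$ larger than the values of $\beta_A$ considered.

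We write $\langle\cdots\rangle$ for the thermal average and $[\cdots]$ for the average over (1). The pressure and the correlation functions are
$$
P=[\log Z],\qquad M_C=[\langle v_C\cdot S_C\rangle],
$$
where $S_C=U_C(S)v_C$ for any representation $U_C$ and unit vector $v_C$. Examples of $M_C$ are $[\langle\prod_{i\in C}S_i\rangle]$, $[\langle\cos(\theta_i-\theta_j)\rangle]$ and $[\langle\operatorname{Re}\operatorname{tr}S_iS_j^{-1}\rangle]/N$.

We classify bonds by the directions that their couplings can take. Let $X$ be a compact set of unit vectors in $E_B$. Suppose that the group $O_X$ of orthogonal maps preserving $X$ acts transitively on it, and let $\kappa$ be the invariant probability measure on $X$. We say that the bond $B$ is **of type $X$** if

- $v_B\in X$ and $U_B(\Gamma)\subset O_X$;
- $\mu_B$ is the law of $ry$, where $y$ has law $\kappa$ and the modulus $r\ge0$ is independent of $y$, with an arbitrary law $\lambda$.

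The main examples are the following.

**Spheres.** A bond is of this type whenever $\mu_B$ is rotation invariant, whatever the group $\Gamma$ is. In dimension one, (1) with even $\mu_B$ is exactly the class defined by Kitatani's conditions, eqs. (8) and (9) of [5]. A Gaussian $\mu_B$ gives the Gaussian gauge glasses. With fixed modulus, dimension two gives the random-phase XY model and dimension four gives the SU(2) model.

**Regular simplices.** These give the Potts gauge glass.

**Regular $q$-gons.** These give the clock gauge glass. For $r=1$ the interaction is $\cos(\theta_i-\theta_j-\phi)$. The spins and the random phase $\phi$ lie in $2\pi\mathbb Z_q/q$, and $\phi$ has weight $e^{\beta\cos\phi}$.

**Matrix groups.** For $G=\mathrm{SO}(N)$ or $\mathrm{SU}(N)$, take $X=G$, with inner product $x\cdot y=\operatorname{Re}\operatorname{tr}(x^*y)/N$ and $S_B=S_iS_j^{-1}$. A fixed modulus gives the models of [10].

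## 3. The inequalities on the Nishimori line

We vary $\beta_B$ in both the Boltzmann factor and the distribution (1). The two inequalities are
$$
P\ \text{is nondecreasing in }\beta_B, \tag{I}
$$
$$
\text{every } M_C\ \text{is nondecreasing in }\beta_B. \tag{II}
$$
We say that an inequality *holds for $X$* if it holds in every system in which $B$ is of type $X$. The other bonds need only satisfy (1).

Fix $v\in X$. For $t\ge0$ and $x,x'\in X$, define
$$
\zeta(t)=\int e^{ty\cdot v}\kappa(dy),\qquad
K_t(x,x')=\frac1{\zeta(t)}\int e^{ty\cdot(x+x'-v)}\kappa(dy).
$$

**Theorem 1.** *Inequality (II) holds for $X$ if and only if $K_t-K_s$ is a positive semidefinite kernel on $X$ for all $0\le s<t$. In that case (I) also holds for $X$.*

**Theorem 2.** *Both inequalities hold for spheres of every dimension, for regular simplices and for SO(3). Inequality (II) fails for SU($N$) if $N\ge7$.*

**Theorem 3.** *For the regular $q$-gon, (I) holds for every $q\ge2$, and (II) holds if and only if $q\le6$. For $q\ge7$, (II) already fails for $[\langle\cos(\theta_1-\theta_2)\rangle]$ in a system of two clock spins joined by two clock bonds.*

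Kitatani's theorem is the case $X=\{\pm1\}$ of Theorem 2. All the proofs begin with the following three steps.

### 3.1 The gauge transformation

For $\sigma\in\Gamma$, substitute $J_A\to U_A(\sigma)^{-1}J_A$ for all $A$. This preserves $Z$ and $\mu=\prod_A\mu_A$. It turns the weight in (1) into $\exp\sum_A\beta_AJ_A\cdot\sigma_A$, and it turns $v_C\cdot\langle S_C\rangle$ into $\sigma_C\cdot\langle S_C\rangle$. Integration over $\sigma$ gives Nishimori's identities
$$
P=\frac{\int Z\log Z\,d\mu}{\prod_Az_A},\qquad
M_C=\frac{\int Z\,|\langle S_C\rangle|^2\,d\mu}{\prod_Az_A}. \tag{2}
$$

### 3.2 The physical quantities in terms of one bond

Let $p_t(y|x)=e^{ty\cdot x}/\zeta(t)$. This is a probability density with respect to $\kappa$ in each variable. For a probability measure $\rho$ and a finite signed measure $\nu$ on $X$, put
$$
w_t(y)=\int p_t(y|x)\rho(dx),\qquad u_t(y)=\int p_t(y|x)\nu(dx),
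$$
$$
D(t;\rho)=\log\zeta(t)+\int w_t\log w_t\,d\kappa,\qquad
F(t;\rho,\nu)=\int\frac{u_t^2}{w_t}\,d\kappa .
$$

Let a prime refer to the system without $B$. Take for $\rho$ the law of $S_B$ under $\langle\cdots\rangle'$, and put $\nu_j(dx)=\langle(S_C)_j\mathbf 1_{S_B\in dx}\rangle'$, where $j$ labels orthonormal coordinates. For $J_B=ry$ and $t=\beta_Br$ we have $Z=Z'\zeta(t)w_t(y)$. Also $\langle(S_C)_j\rangle=u_t(y)/w_t(y)$, with $\nu=\nu_j$. Hence (2) becomes
$$
\begin{aligned}
P&=P'+\mathbb E'\!\int D(\beta_Br;\rho)\,\lambda_{\beta_B}(dr),\\
M_C&=\sum_j\mathbb E'\!\int F(\beta_Br;\rho,\nu_j)\,\lambda_{\beta_B}(dr).
\end{aligned} \tag{3}
$$
Here $\lambda_\beta(dr)$ is the probability measure proportional to $\zeta(\beta r)\lambda(dr)$. The symbol $\mathbb E'$ denotes the average over the other couplings with the probability measure $Z'\prod_{A\ne B}(\mu_A/z_A)$, which does not depend on $\beta_B$.

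### 3.3 The change of the modulus distribution

The function $m=\zeta'/\zeta$ is nondecreasing, since $m'$ is a variance. Also $m(0)=|\int y\,d\kappa|^2\ge0$. For $\tilde\beta>\beta$ it follows that
$$
\partial_r\log\frac{\zeta(\tilde\beta r)}{\zeta(\beta r)}=\tilde\beta\, m(\tilde\beta r)-\beta\, m(\beta r)\ge0 .
$$
Thus $d\lambda_{\tilde\beta}/d\lambda_\beta$ is nondecreasing in $r$. As in Appendix B of [5], we use the fact that two nondecreasing functions are positively correlated. For any nondecreasing $\Phi$ it gives
$$
\int\Phi(\tilde\beta r)\,d\lambda_{\tilde\beta}\ge\int\Phi(\tilde\beta r)\,d\lambda_\beta\ge\int\Phi(\beta r)\,d\lambda_\beta .
$$
By (3), inequality (I) holds for $X$ if $D(t;\rho)$ is nondecreasing in $t$ for all $\rho$. Likewise, (II) holds for $X$ if
$$
F(t;\rho,\nu)\ \text{is nondecreasing in }t\text{ for all }\rho,\nu. \tag{4}
$$

## 4. The proof of the first inequality

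### 4.1 The pressure under condition (4)

Taylor's formula gives
$$
w\log w-w+1=\int_0^1(1-s)\frac{(w-1)^2}{1+s(w-1)}\,ds .
$$
Therefore
$$
D(t;\rho)=\log\zeta(t)+\int_0^1(1-s)\,F\big(t;(1-s)\kappa+s\rho,\ \rho-\kappa\big)\,ds .
$$
Since $\zeta$ is nondecreasing, (4) implies (I).

### 4.2 The pressure of the clock model

Condition (4) fails for $q\ge7$, so we need a separate argument for polygons. It works for all $q$.

Let $x$ have law $\rho$ and, given $x$, let $y$ have density $p_t(y|x)$. Put $c=x\cdot y$ and $\phi(y)=\log\int e^{ty\cdot x'}\rho(dx')$. Then $\mathbb Ec=m$, $D=\mathbb E\phi$ and $\partial_t\phi=\mathbb E(c\,|\,y)$. Consequently
$$
\partial_tD=m+\mathbb E\big((c-m)\phi\big).
$$
We bound the last term in two ways.

First, we have $\phi\le t$, $c\le1$ and $D\ge\log\zeta$. Writing the last term as $\mathbb E((m-c)(t-\phi))$, we obtain
$$
\partial_tD\ge m-(1-m)(t-\log\zeta)=m-(1-m)\int_0^t(1-m(t'))\,dt' . \tag{5}
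$$

Second, let $\bar x=\mathbb Ex$ and write $\phi=t\,\bar x\cdot y+\psi$. Jensen's inequality and Hoeffding's lemma give $0\le\psi\le t^2/2$. By reflection symmetry of the polygon, $\mathbb E((c-m)y\,|\,x)=m'x$. So the linear part of $\phi$ contributes $tm'|\bar x|^2\ge0$. For $|c|\le1$ we have $(m-c)_+\le(1+m)(1-c)/2$. Hence
$$
\partial_tD\ge m-\tfrac14t^2(1-m^2). \tag{6}
$$

It remains to bound $m$ from below. In terms of modified Bessel functions, $\zeta=\sum_{k\in\mathbb Z}I_{kq}$. For $n\ge0$, the ratio $I_{n+1}/I_n$ is the function $m$ of the sphere in $\mathbb R^{2n+2}$, so it is nondecreasing. Thus $\zeta/I_0$ is nondecreasing, which means that $m\ge I_1/I_0$. Amos's bound [16] states that $I_1(t)/I_0(t)\ge t/(1+\sqrt{1+t^2})$. With $t=\sinh s$, we get
$$
m\ge\tanh(s/2).
$$

This implies $t(1-m^2)\le2m$. For $t\le2$, (6) therefore gives $\partial_tD\ge m(1-t/2)\ge0$.

For $t\ge2$ we have $e^s>4$, and
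$$
\frac m{1-m}\ge\frac{e^s-1}2\ge s\ge\int_0^s\frac{2\cosh s'}{e^{s'}+1}\,ds'\ge\int_0^t(1-m(t'))\,dt' .
$$
Now (5) gives $\partial_tD\ge0$. This proves (I) for every $q$.

## 5. The proof of the second inequality

### 5.1 The necessary and sufficient condition

Since
$$
F(t;\delta_v,\nu)=\iint K_t\,d\nu\,d\nu,
$$
the kernel condition is the case $\rho=\delta_v$ of (4). We show that this case implies all of (4), and that (II) implies this case. Together with §3.3 and §4.1, this proves Theorem 1.

*The kernel condition implies (4).* Fix $0\le s<t$ and a continuous function $g$ on $X$. Write $\mathbb E_{x,t}h=\int h(y)p_t(y|x)\kappa(dy)$. By transitivity, (4) holds for $\rho=\delta_{x_0}$ with any $x_0\in X$. The Cauchy–Schwarz inequality then gives, for all $\nu$,
$$
\Big(\int g\,u_s\,d\kappa\Big)^2\le\mathbb E_{x_0,s}(g^2)\,F(s;\delta_{x_0},\nu)
\le\mathbb E_{x_0,s}(g^2)\int\frac{u_t(y)^2}{p_t(y|x_0)}\kappa(dy).
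$$
So $u_t\mapsto\int gu_s\,d\kappa$ is a well-defined bounded linear functional. By the Riesz theorem there is $h\in L^2(\kappa)$ such that
$$
\mathbb E_{x,t}h=\mathbb E_{x,s}g\quad\text{for all }x,\qquad
\mathbb E_{x_0,t}(h^2)\le\mathbb E_{x_0,s}(g^2). \tag{7}
$$

The first condition in (7) determines $h$. Indeed, for $f\in L^2(\kappa)$,
$$
\iint f(x)f(y)e^{tx\cdot y}\,d\kappa\,d\kappa=\sum_{k\ge0}\frac{t^k}{k!}\Big|\int f(y)\,y^{\otimes k}\,d\kappa\Big|^2 , \tag{8}
$$
and this is positive unless $f=0$, because polynomials are dense. Thus $h$ does not depend on $x_0$, and the inequality in (7) holds for all $x_0$ at once.

Now take any $\rho,\nu$ and choose $g=u_s/w_s$. Integrate the two parts of (7) against $\nu$ and $\rho$, respectively. This yields
$$
F(s)=\int(2gu_s-g^2w_s)\,d\kappa\le\int(2hu_t-h^2w_t)\,d\kappa\le F(t).
$$

*Inequality (II) implies the kernel condition.* Take $\Gamma=O_X\times\{\pm1\}$. For $S=(g,\sigma)$ put $S_B=gv$ and $S_C=\sigma$, and let $r=1$. A probability measure $\Pi$ on $\Gamma$ defines a pair $(\rho,\nu)$ as in §3.2. Every pair with $|\nu|\le\rho$ arises in this way.

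Let $\varphi(S)=J\cdot U(S)e$, with $|e|=1$, be a matrix coefficient of a finite-dimensional orthogonal representation $U$. Add one bond $A$ with $U_A=U$, $v_A=e$ and $\beta_A=1$. Let $\mu_A$ be the invariant measure on the orbit of $J$.

The Gibbs measure without $B$ is then a random left translate of $\Pi\propto e^{\varphi}dS$. Translation does not change $F$. So (3) gives $M_C=F(\beta_B;\rho,\nu)$ for the pair defined by $\Pi$.

By the Peter–Weyl theorem, these measures $\Pi$ are weakly dense in the probability measures on $\Gamma$. Also, $F$ is weakly continuous in $\Pi$. Hence (II) implies that $F$ is nondecreasing whenever $|\nu|\le\rho$.

Finally, let $\nu$ have total variation one, and apply this to the pair $((1-\epsilon)\delta_v+\epsilon|\nu|,\ \epsilon\nu)$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ shows that $F(t;\delta_v,\nu)$ is nondecreasing. ∎

### 5.2 Spheres and SO(3)

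Let $\Delta$ be the Laplace–Beltrami operator in $y$. On the unit sphere of $\mathbb R^n$, the function $e^{tx\cdot y}$ is annihilated by
$$
\mathcal L=t^2\partial_t^2+\alpha t\,\partial_t+\Delta-b(t),
$$
with $\alpha=n-1$ and $b(t)=t^2$. For $n=1$ we set $\Delta=0$.

On SO(3) we have $x\cdot y=(1+2\cos\vartheta)/3$, where $\vartheta$ is the rotation angle of $x^{-1}y$. After rescaling $t$, we may replace $x\cdot y$ by $\cos\vartheta$ in $\zeta$ and $p_t$. On functions of $\vartheta$, $\Delta=\partial_\vartheta^2+\cot(\vartheta/2)\partial_\vartheta$. Hence $\mathcal L e^{t\cos\vartheta}=0$, with $\alpha=2$ and $b(t)=t^2-t$.

In both cases $\mathcal L$ annihilates $\zeta$, $\zeta u_t$ and $\zeta w_t$. With $h=u_t/w_t$, the chain rule gives
$$
\mathcal L\big(\zeta u_t^2/w_t\big)=2\zeta w_t\big(t^2(\partial_th)^2+|\nabla h|^2\big)\ge0 .
$$
Integrating over $X$, we see that $\Psi=\zeta F$ satisfies $t^2\Psi''+\alpha t\Psi'\ge b\Psi$. The function $\zeta$ satisfies the same relation with equality. Therefore
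$$
t^\alpha(\Psi'\zeta-\Psi\zeta')=t^\alpha\zeta^2\,\partial_tF
$$
is nondecreasing for $t\ge0$. It vanishes at $t=0$: this is clear for $\alpha>0$, and for $n=1$ it holds because $F$ is even in $t$. This proves (4).

### 5.3 Simplices and polygons with $q\le6$

Label the $q$ vertices by $\mathbb Z_q$, and put $\theta=2\pi/q$ and $\omega=e^{i\theta}$. Then $p_t(y|x)=q\,p(y-x)$, where $p$ is an even probability vector. For $t>0$, all its Fourier coefficients $\hat p(k)$ are positive by (8). Hence $\partial_tp=-\ell*p$, where
$$
\ell_j=-\frac1q\sum_k\omega^{jk}\,\partial_t\log\hat p(k),\qquad \ell_j=\ell_{-j},\qquad\sum_j\ell_j=0 . \tag{9}
$$

By Theorem 1, we only need to treat $\rho=\delta_0$. Put $h=(\nu*p)/p$, so that $F=\sum_yp(y)h_y^2$. Differentiating and using $\sum_j\ell_j=0$, we find
$$
\begin{aligned}
\partial_tF&=\sum_{y,z}\ell_{y-z}\,p(z)\,(h_y^2-2h_yh_z)\\
&=\sum_{\{y,z\}}\ell_{y-z}\big(p(y)+p(z)\big)(h_y-h_z)^2=:\mathcal E(h).
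\end{aligned} \tag{10}
$$
The last sum runs over unordered pairs. It suffices to show that $\mathcal E\ge0$.

For a simplex, $\hat p(k)=p(0)-p(1)$ for all $k\ne0$, and this increases with $t$. So $\ell_j>0$ for $j\neq0$, and $\mathcal E\ge0$. This also covers the polygons with $q=2,3$.

For a polygon we write
$$
p(k)\propto a^{\gamma_k},\qquad a=e^{-t(1-\cos\theta)},\qquad\gamma_k=\frac{1-\cos k\theta}{1-\cos\theta},\qquad\gamma:=\gamma_2=2+2\cos\theta .
$$
For $q=4$ we have $\hat p(1)=(1-a)/(1+a)$ and $\hat p(2)=\hat p(1)^2$. Thus $\ell_1>0$ and $\ell_2=0$, and again $\mathcal E\ge0$.

For $q=6$, and for $q=5$ at low temperature, $\ell_2$ is negative. This means that a slightly weaker bond cannot be produced by adding noise to a stronger one. Nevertheless, the positive terms in (10) dominate the negative ones. We prove this in Appendices A and B.

### 5.4 Polygons with $q\ge7$

Here $\gamma>3$, and $\gamma_k\ge\gamma$ for all $k\notin\{0,\pm1\}$. Join two clock spins by two clock bonds $A$ and $B$ of unit modulus, and take $S_C=S_B$. Without $B$, the law of $S_B$ is a rotation of $\rho(k)\propto\eta^{\gamma_k}$, where $\eta=e^{-\beta_A(1-\cos\theta)}$.

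Put $w=\rho*p$ and $\rho(x|y)=\rho(x)p(y-x)/w(y)$. By (3), $M_C=\sum_yw(y)|\sum_x\omega^x\rho(x|y)|^2$. Equivalently,
$$
1-M_C=\sum_{\{x,x'\}}|\omega^x-\omega^{x'}|^2\,T(x,x'),\qquad
T(x,x')=\rho(x)\sum_yp(y-x)\rho(x'|y),
$$
and $T$ is symmetric.

Choose $s$ with $2<s<\gamma-1$. This is possible precisely because $q\ge7$. Let $\eta=\epsilon^s$, let $a$ be $\epsilon$ or $2\epsilon$, and let $\epsilon\to0$. There are three kinds of pairs.

1. If $x\notin\{0,\pm1\}$, then $T(x,x')\le\rho(x)=O(\eta^\gamma)=o(\eta\epsilon)$.

2. In $T(1,-1)$, the terms with $y\in\{0,\pm1\}$ are $O(\eta^2/\epsilon)$, because $w(y)\ge\rho(0)p(y)$. For any other $y$, one of $p(y\pm1)$ is $O(\epsilon^\gamma)$, so the term is $O(\eta\epsilon^\gamma)$. Hence $T(1,-1)=o(\eta\epsilon)$.

3. Consider $T(1,0)=T(-1,0)$. For $y=0,1$ we have $\rho(0|y)=1-O(\eta/\epsilon)=1-o(\epsilon)$. For $y=2$ we have $p(y-1)=O(\epsilon)$ and
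$$
\rho(0|2)\le\frac{\rho(0)p(2)}{\rho(1)p(1)}=O(\epsilon^{\gamma-1-s})=o(1).
$$
For the remaining $y$, $p(y-1)=O(\epsilon^\gamma)$. Hence
$$
T(1,0)=\rho(1)\big(p(0)+p(-1)+o(\epsilon)\big)=\rho(1)\big(1-a+o(\epsilon)\big).
$$

Adding these contributions gives
$$
1-M_C=2|1-\omega|^2\rho(1)\big(1-a+o(\epsilon)\big).
$$
For small $\epsilon$, the stronger bond $a=\epsilon$ therefore gives a strictly smaller correlation than the weaker bond $a=2\epsilon$. This completes the proof of Theorem 3. ∎

The double edge is not essential. If $A$ is replaced by two bonds in series, one of them very strong, the strict inequality persists by continuity. This gives a counterexample on a triangle.

### 5.5 SU($N$) with $N\ge7$

We use the centre of the group, which is a regular $N$-gon. Put $\theta=2\pi/N$, $\omega=e^{i\theta}$, $c_0(y)=I\cdot y$ and $c_1(y)=(\omega I)\cdot y$. Take
$$
\rho\propto\delta_I+e^{-\Lambda}\delta_{\omega I},\qquad\nu=\rho(\{\omega I\})\,\delta_{\omega I},\qquad t=b\Lambda .
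$$
Since $\zeta(t)=e^{t+o(t)}$, Laplace's method gives, as $\Lambda\to\infty$,
$$
\frac{\log F}{\Lambda}\to\Theta(b)=\max_y\min\big\{b(2c_1-c_0-1)-2,\ \ b(c_1-1)-1\big\}. \tag{11}
$$

We claim that $2c_1-c_0$ has its unique maximum at $y^*=\omega^2I$. This function is a positive multiple of $\operatorname{Re}\operatorname{tr}(e^{-i\phi}y)$, where $\phi=\arg(2\omega-1)$. We have $3\theta/2<\phi<2\theta$, because
$$
\operatorname{Im}\,e^{-3i\theta/2}(2\omega-1)=\sin(\theta/2)(2\cos\theta-1)>0,\qquad
\operatorname{Im}\,e^{-2i\theta}(2\omega-1)=\sin2\theta-2\sin\theta<0 .
$$

Let $e^{i\alpha_j}$, with $|\alpha_j|\le\pi$, be the eigenvalues of $e^{-i\phi}y$. Then $\sum_j\alpha_j\equiv\chi\pmod{2\pi}$, where $\chi=N(2\theta-\phi)\in(0,\pi)$. At $y^*$ every $\alpha_j$ equals $\chi/N$, and $\sum_j(1-\cos\alpha_j)\le\chi^2/(2N)<1$. So a minimizer of this sum has all $|\alpha_j|<\pi/2$. In that range $1-\cos$ is strictly convex, which forces all $\alpha_j$ to be equal. Their common value must then be $\chi/N$. This proves the claim.

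At $b_0=1/(\cos\theta-\cos2\theta)$, the two entries in (11) agree at $y^*$. So $y^*$ is the unique maximizer in (11) for $b=b_0$. For $b$ near $b_0$, all maximizers are near $y^*$.

For traceless Hermitian $H$,
$$
c_1(y^*e^{iH})=\cos\theta\,\big(1-\operatorname{tr}H^2/(2N)\big)+O(\|H\|^3).
$$
Thus the second entry has a local maximum at $y^*$. For $b>b_0$ it is also the smaller entry at $y^*$. Hence $\Theta(b)=-b(1-\cos\theta)-1$ for $b$ slightly above $b_0$, and this is strictly decreasing.

So (4) fails for large $\Lambda$, and (II) fails by §5.1. In the resulting system, the bond other than $B$ is a general bond of the form (1). Together with §5.2 and §5.3, this proves Theorem 2. ∎

## 6. Summary and discussion

The second Griffiths inequality on the Nishimori line is equivalent to the monotonicity of the one-bond kernel $K_t$. It holds for spheres, simplices, SO(3) and polygons with at most six vertices. It fails for all larger polygons and for SU($N$) with $N\ge7$. Gauge symmetry alone is therefore not enough. What matters is the set of directions of the coupling. For example, clock spins with any $q$ satisfy both inequalities when their random phases are continuous, since the bonds are then of spherical type.

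When (II) holds, all correlation functions are monotone in a common inverse temperature $\beta$. Long-range order, once present, then persists at all lower temperatures on the Nishimori line. For the XY, SU(2) and SO(3) models on $\mathbb Z^d$ with $d\ge3$, there is long-range order at large $\beta$ [10, Theorems 1.3 and 1.6], and none at small $\beta$ by the high-temperature expansion. Theorem 2 shows that a single threshold separates the two regimes.

Kitatani [5] compares (II) with the weaker statement that *adding* a bond increases the correlations. The weaker statement holds for every $X$, because $F(t)\ge\nu(X)^2=F(0)$ by the Cauchy–Schwarz inequality. Theorem 3 shows that the two statements really differ: in the seven-state clock model, adding a bond never decreases a correlation function, but strengthening one can.

We have not decided the kernel condition for SU($N$) with $3\le N\le6$, or for SO($N$) with $N\ge4$. We also do not know whether (I) holds for every $X$.

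## Appendix A: Positivity of (10) for $q=6$

Here $p\propto(1,a,a^3,a^4,a^3,a)$ with $0<a<1$. Before normalization, the Fourier coefficients for $k=0,1,2,3$ are
$$
R=1+2a+2a^3+a^4,\qquad(1+a)(1-a^3),\qquad(1-a)(1-a^3),\qquad(1+a)(1-a)^3 .
$$
The normalization does not affect $\ell_j$ for $j\ne0$. Substituting in (9), with $\partial_t=-\frac a2\partial_a$, gives
$$
(\ell_1,\ell_2,\ell_3)=\frac{a}{2R(1-a^2)}\Big((1+a)^2(1+a^2),\ -n,\ 2a^2\Big),\qquad n=\frac{a(1-a^2)^2}{1+a+a^2}.
$$
We drop the positive prefactor and the normalization of $p$. Adding a constant to $h$, we may assume $h_0=0$. Put $d_\pm=h_{\pm2}-h_{\pm1}$ and $e_\pm=h_{\pm1}-h_{\mp2}$.

The positive terms of $\mathcal E$ are at least
$$
\sum_\pm\Big((1+a)^3h_{\pm1}^2+a(1+a)^2d_\pm^2+2a^3e_\pm^2\Big)+2a^2h_3^2 . \tag{A.1}
$$

For the negative terms we use
$$
n\le n(1+a^3)\le\frac a{1+a},\qquad\frac a{1+a}(\xi+\xi')^2\le\xi^2+a\xi'^2 .
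$$
Their absolute values are bounded as follows:
$$
\begin{aligned}
n(1+a^3)\,h_{\pm2}^2&\le h_{\pm1}^2+a\,d_\pm^2,\\
an(1+a^3)\,(h_{\pm1}-h_3)^2&\le a\,h_{\pm1}^2+a^2h_3^2,\\
2an\,(h_1-h_{-1})^2&\le4a^2(h_1^2+h_{-1}^2),\\
2a^3n\,(h_2-h_{-2})^2&\le a^3\textstyle\sum_\pm(d_\pm^2+e_\pm^2).
\end{aligned}
$$
The last line uses $n\le1/2$ and $h_2-h_{-2}=d_++e_+=-(d_-+e_-)$. The sum of all these bounds is
$$
\sum_\pm\Big((1+a+4a^2)h_{\pm1}^2+(a+a^3)d_\pm^2+a^3e_\pm^2\Big)+2a^2h_3^2 .
$$
Each coefficient is at most the corresponding one in (A.1). Hence $\mathcal E\ge0$.

## Appendix B: Positivity of (10) for $q=5$

Here $p\propto(1,a,b,b,a)$, where $b=a^\gamma$ and $\gamma=(3+\sqrt5)/2$. Note that $\gamma^2-3\gamma+1=0$.

Rescale $t$ so that $\partial_t=-a\partial_a$. Write the equation $\ell*p=a\partial_ap$ at $y=0,1,2$. Subtract $a$ times the first equation from the second, and $b$ times the first from the third. This gives
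$$
L\ell_1+Y\ell_2=a,\qquad Y\ell_1+W\ell_2=\gamma b,
$$
where
$$
L=1+b-2a^2,\qquad Y=a+b-2ab,\qquad W=1+a-2b^2 .
$$
The determinant $LW-Y^2$ is that of convolution by $(1,a,b,b,a)$ on even functions. It is positive because the Fourier coefficients are. With $c=\gamma b/a$, it follows that $(\ell_1,\ell_2)$ is a positive multiple of $(W-cY,\ cL-Y)$. Explicitly,
$$
\begin{aligned}
W-cY&=1+a-\gamma a^{\gamma}-\gamma a^{2\gamma-1}+(2\gamma-2)a^{2\gamma},\\
cL-Y&=-a+\gamma a^{\gamma-1}-a^\gamma-(2\gamma-2)a^{\gamma+1}+\gamma a^{2\gamma-1}.
\end{aligned}
$$
Both expressions vanish at $a=1$. So do their derivatives, which there equal $\gamma^2-3\gamma+1$.

**Signs of $\ell_1$ and $\ell_2$.** We use Descartes' rule for real exponents [17]: the number of positive zeros, counted with multiplicity, is at most the number of sign changes of the coefficients.

The first expression has two sign changes. So it has no zero in $(0,1)$, and $\ell_1>0$.

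The second has three sign changes, so it has at most one zero in $(0,1)$. It is negative near $a=0$. At $a=1/3$, the bounds $3^{\gamma-2}<2$ and $3^{-\gamma}>1/27$ give
$$
a^{1-\gamma}(cL-Y)>\frac{22\gamma-57}{27}>0 .
$$
Hence $\ell_2>0$ for $1/3\le a<1$.

If $\ell_2\ge0$, then $\mathcal E\ge0$. It remains to treat the case $a<1/3$ with $\tau:=-\ell_2/\ell_1>0$.

**A bound on $\tau$.** Since $3/8<3-\gamma<1/2$, we have $\frac32a^3\le b\le a^{5/2}\le a/5$. Also $L\ge7/9$, so $cL\ge2b/a$. Therefore
$$
Y-cL\le a+b-\frac{2b}a\le a-\frac{5b}{3a}\le a\Big(1-\frac52a\Big).
$$
Moreover,
$$
W-cY\ge1+a-2b^2-\gamma b(1+b/a)\ge1+a-4b\ge1 .
$$
Thus $\tau\le a(1-\frac52a)$.

**Comparison of the terms.** Again take $h_0=0$ and $d_\pm=h_{\pm2}-h_{\pm1}$. Up to a positive factor, $\mathcal E$ is at least
$$
\sum_\pm\Big((1+a)h_{\pm1}^2+(a+b)d_\pm^2\Big)
-\tau\Big(\sum_\pm\big((1+b)h_{\pm2}^2+(a+b)(h_{\pm2}-h_{\mp1})^2\big)+2a(h_1-h_{-1})^2\Big).
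$$
In the negative part we insert
$$
\begin{aligned}
h_{\pm2}^2&\le(1+a)d_\pm^2+(1+1/a)h_{\pm1}^2,\\
(h_{\pm2}-h_{\mp1})^2&\le\tfrac32d_\pm^2+3(h_1-h_{-1})^2,\\
(h_1-h_{-1})^2&\le2(h_1^2+h_{-1}^2).
\end{aligned}
$$
The resulting coefficient of $d_\pm^2$ in the negative part is
$$
\tau\Big(1+\tfrac52a+b\big(\tfrac52+a\big)\Big)\le a+ab\big(\tfrac52+a\big)\le a+b .
$$
The coefficient of $h_{\pm1}^2$ is
$$
\tau\big((1+b)(1+1/a)+16a+12b\big)\le\big(1-\tfrac52a\big)(1+a+22a^2)\le1+a .
$$
Here we used $b\le a^2\le a/3$ and $a(1-\frac52a)\le\frac1{10}$. The positive part thus dominates, and $\mathcal E\ge0$.
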